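\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\TT}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Tin}{\mathcal T_{\mathrm{in}}(\pi)}
\newcommand{\Cin}{\mathcal C^{\mathrm{inn}}(\Pi)}
\newcommand{\QM}{Q^{\mathrm{MIC}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}
\renewcommand{\d}{\mathrm d}

\title{\Large Sorting Within Depth Bands: An Elementary Proof of the
Radial Representation of Inner Credal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

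\begin{document}
\maketitle

\begin{abstract}
Every inner credal distribution of a possibilistic inferential model can be
generated by a map on the unit ball under which the radius of the input
determines the contour value of the output. Kim and Zhai proved this from the
existence of regular conditional distributions and the randomization lemma for
probability kernels. We prove the same theorem, under the same hypotheses,
without either result and without the Radon--Nikodym theorem. We cut the contour
values into finitely many bands and use an ordinary quantile function in each
band. By Pythagoras' identity, these samplers form a Cauchy sequence as the bands
are halved, and their limit is the required map. Only events of positive
probability are conditioned on. We also include a direct proof of the
accompanying maximum-entropy characterization.
\end{abstract}

\section{Introduction}
Can a sampler be told in advance how plausible its next draw should be? A
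possibilistic inferential model (IM) gives each parameter value $\theta$ a depth
$\pi(\theta)\in[0,1]$. The distributions under which this depth is uniform are
called inner credal, and \citet{martin} uses draws from them to approximate the
IM. The main theorem of \citet[Theorem~1]{kz} answers the question for all these
distributions. Each of them is the law of $T(U)$, where $U$ has a uniform radius
and an independent uniform direction, and where $\pi(T(U))=1-\|U\|$.

The difficulty is that an inner credal distribution gives probability zero to
every shell $\{\pi=a\}$. Kim and Zhai handle it by citing two general theorems.
One supplies a conditional distribution on almost every shell, and the other
supplies a jointly measurable sampler for this uncountable family. One could
instead cite the transfer theorem \citep[Theorem~6.10]{kallenberg}, which is also
the source of the noise-outsourcing lemma \citep[Lemma~3.1]{austin}. That only
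moves the work, since the transfer theorem is proved from the same two results.

Here we construct $T$ from shells of positive thickness. Split the depths into
$2^n$ equal bands, code the parameter by a number in $[0,1]$, and let $F_n$ and
$G_n$ be the distribution and quantile functions of that number within each band.
The proof rests on one line: for $m\ge n$,
\begin{equation}\label{eq:key}
\|G_m-G_n\|_1^2=\|F_m-F_n\|_1^2\le\|F_m-F_n\|_2^2=\|F_m\|_2^2-\|F_n\|_2^2 .
\end{equation}
The numbers $\|F_n\|_2^2$ therefore increase, and they are at most one. So the
samplers $G_n$ converge, and their limit gives $T$.

The ingredients are classical. Coding a vector by interleaving its digits goes
back to Cantor. The first equality in \eqref{eq:key} computes the area between
two distribution functions in two ways, as in \citet{vallender}. The last is the
orthogonality of martingale increments \citep{doob}, here for finite averages.
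Quadratic sums over finite partitions also underlie the elementary proof of the
Radon--Nikodym theorem by \citet{bradley}.

The closest constructions come from copulas and triangular transport. Our bands
are a one-coordinate version of the checkerboard approximation of a copula.
\citet{trutschnig} studies the $L^1$ and $L^2$ distances between conditional
distribution functions, and \citet[Theorem~3.2]{kft} prove that the conditional
distributions of dyadic checkerboards converge. Our limit is a conditional
quantile map of the kind associated with \citet{rosenblatt}, and \citet{bpp} study
the $L^p$ distance between such maps. These works take conditional distributions
as given. Our contribution is to use \eqref{eq:key} as the existence proof for the
sampler, so that they are never needed. We have not seen the argument in this
form, and we claim no novelty for the two theorems themselves.

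Section~\ref{sec:im} fixes the setting and explains the idea.
Section~\ref{sec:radial} states the theorems and compares the two routes to them,
and Section~\ref{sec:end} concludes. Appendix~\ref{app} contains the complete
proofs.

\section{Possibilistic Inferential Model}\label{sec:im}

\subsection{The Contour and the Inner Credal Set}
The data are fixed throughout, so we omit them from the notation. Let $\TT$ be a
Borel subset of $\R^d$, $d\ge2$, and let the contour $\pi:\TT\to[0,1]$ be any
Borel function. Its cuts and shells are
\[
C_\alpha=\{\theta\in\TT:\pi(\theta)\ge\alpha\},\qquad
L_a=\{\theta\in\TT:\pi(\theta)=a\}.
\]
Write $\Pi(H)=\sup_{\theta\in H}\pi(\theta)$ for the associated possibility
measure. Its \emph{inner credal set} $\Cin$ consists of the Borel probability
measures $Q$ on $\TT$ with $Q(C_\alpha)=1-\alpha$ for all $\alpha\in[0,1]$. In
other words,
\begin{equation}\label{eq:inner}
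Q\in\Cin\iff \pi_\#Q=\Unif(0,1).
\end{equation}

\subsection{Our Approach: Sorting Within Depth Bands}
Suppose that we only want the depth of a draw to be correct to within $2^{-n}$.
Then there are finitely many distributions to sample from, one for each band of
depths. The radius of the source point selects the band. We sort the parameters
in that band by their codes, and the angle of the source point selects a
quantile. The output has exactly the desired law.

What must be shown is that the output for a given source point settles down as
the bands shrink. For arbitrary samplers within the bands it need not. Sorting
every band in the same order makes the distance between two samplers equal to the
distance between their distribution functions. The latter is easy to control,
because the distribution function of a band is the average of those of its two
halves. These two facts are the two equalities in \eqref{eq:key}.

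\section{Possibilistic Radial Transport}\label{sec:radial}

\subsection{Depth-Preserving Radial Representation}
We begin with the distribution that Kim and Zhai single out. Let $\nu_a$ be the
uniform distribution on $L_a$, that is, the normalization of a chosen reference
measure $\mu_a$ on $L_a$. In statements that involve $\nu_a$ we assume, as they
do, that $0<\mu_a(L_a)<\infty$ for almost every $a$ and that $a\mapsto\nu_a$ is a
measurable probability kernel. The maximum-entropy inner credal (MIC)
distribution is $\QM=\int_0^1\nu_a\,\d a$.

\begin{definition}[Inner radial transports]
Take independent $A\sim\Unif(0,1)$ and $V\sim\Unif(\mathbb S^{d-1})$, and write
$F_U$ for the law of $U=(1-A)V$. The class $\Tin$ consists of the Borel maps $T$
from the unit ball $\mathbb B^d$ to $\TT$ such that, almost surely,
\begin{equation}\label{eq:depth}
\pi(T(U))=1-\|U\|=A .
\end{equation}
\end{definition}

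\begin{theorem}[Kim and Zhai, Theorem 1]\label{thm:radial}
\leavevmode
\begin{enumerate}
\item[(i)] $\{T_\#F_U:T\in\Tin\}=\Cin$.
\item[(ii)] If $T\in\Tin$ and $\alpha\in(0,1)$, then
\[
T_\#\bigl[F_U(\,\cdot\mid\|U\|\le1-\alpha)\bigr]=(T_\#F_U)(\,\cdot\mid C_\alpha).
\]
\end{enumerate}
Moreover, some $T^{\mathrm{MIC}}\in\Tin$ pushes $F_U$ forward to $\QM$.
\end{theorem}

See Appendix~\ref{app:radial} for the proof. Its substance is the inclusion
$\supseteq$ in (i). Beyond the basic facts about measurable maps and distribution
functions, it uses Fubini's theorem, the Cauchy--Schwarz inequality, the
completeness of $L^1$, and the uniqueness of limits in distribution.

The companion result identifies the transports that generate $\QM$. For a
probability measure $K$ on $L_a$, let $H_a(K)=-\int\log(\d K/\d\mu_a)\,\d K$ if
$K\ll\mu_a$, and let $H_a(K)=-\infty$ otherwise. For $T\in\Tin$, let $K_T^a$ be
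the law of $T((1-a)V)$, which is the law of $T(U)$ given $\|U\|=1-a$.

\begin{theorem}[Kim and Zhai, Theorem 2]\label{thm:entropy}
Suppose that $\int_0^1|H_a(\nu_a)|\,\d a<\infty$, and let $T\in\Tin$.
\begin{enumerate}
\item[(i)] $\int_0^1\bigl[H_a(\nu_a)-H_a(K_T^a)\bigr]\,\d a=\KL(T_\#F_U\,\Vert\,\QM)$.
\item[(ii)] $T$ maximizes $\int_0^1H_a(K_T^a)\,\d a$ over $\Tin$ exactly when
$T_\#F_U=\QM$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:entropy} proves this by the usual density calculation behind
the chain rule for relative entropy, which the original proof cites. Since the
statement is about densities, that calculation does use the
Lebesgue--Radon--Nikodym theorem. It plays no part in Theorem~\ref{thm:radial}.

\subsection{Comparison with the Kernel Argument}
Table~\ref{tab} lists the steps of both proofs of the hard inclusion. In the
kernel argument, the two cited results are expanded into their standard proofs
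\citep[Theorem~6.3 and Lemma~3.22]{kallenberg}. Both arguments code the parameter
by a real number and use quantile functions. The four steps in between, which
build the shell distributions, are replaced by \eqref{eq:key} and one passage to
the limit. The completeness that we use is no added cost relative to von
Neumann's proof of the Radon--Nikodym theorem, which already needs the
completeness of $L^2$.

\begin{table}[ht]
\centering\small
\caption{Steps needed to construct the transport.}\label{tab}
\begin{tabular}{p{0.55\linewidth}p{0.36\linewidth}}
\toprule
Kernel argument & Band argument\\
\midrule
Code $\TT$ in the real line & Same\\
Obtain a Radon--Nikodym derivative for each rational threshold & Not needed\\
Discard null sets and extend to right-continuous distribution functions & Not needed\\
Turn these into a measurable kernel that disintegrates $Q$ & Not needed\\
Show that the kernel lives on $\TT$ and on the shells & Not needed\\
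Invert uncountably many distribution functions, jointly measurably
 & Invert $2^n$ of them and let $n\to\infty$, using \eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Shell distributions as a consequence]
Once $T$ is constructed, Fubini's theorem gives $Q=\int_0^1K_T^a\,\d a$ with
$K_T^a(L_a)=1$ for almost every $a$. This is the disintegration from which Kim
and Zhai start, and it is the shell mixture of \citet[Corollary~1]{martin}. Any
proof of Theorem~\ref{thm:radial} must therefore do that much work somewhere. In
ours it is done by \eqref{eq:key}.
\end{remark}

\begin{remark}[Stopping at a finite stage]
Define $T_n$ by \eqref{eq:T} with $G_n$ in place of $G$. By \eqref{eq:stage},
$T_n(U)$ has exactly the law $Q$, and $\pi(T_n(U))$ lies almost surely in the
same band as $A$. Hence $T_n$ violates \eqref{eq:depth} by less than $2^{-n}$, and
it satisfies the identity in Theorem~\ref{thm:radial}(ii) exactly whenever
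$\alpha$ is a multiple of $2^{-n}$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}
The radial representation follows from sorting within depth bands and halving the
bands. The argument asks nothing of the contour beyond measurability, and it uses
$d\ge2$ only to read a uniform angle from the source point. Like the original
proof, it produces a map that is in general merely measurable. It does not
address how well a neural network can learn such a map.

\appendix
\section{Proof of Theorems}\label{app}

\subsection{Proof of Theorem~\ref{thm:radial}}\label{app:radial}
Let $Q\in\Cin$ and $\Theta\sim Q$. By \eqref{eq:inner}, the depth $D=\pi(\Theta)$
is uniform. We construct a transport for $Q$ in four steps.

\paragraph{Scalar coordinates.}
Map each coordinate of $\theta\in\TT$ into $(0,1)$ by the logistic function, take
the binary expansions that do not end in all ones, and interleave them. The
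resulting string does not end in all ones, so it can be read back from the number
$c(\theta)\in[0,1)$ that it represents. For $t\in[0,1]$, define $h(t)$ by undoing
these steps if that yields a point of $\TT$, and as a fixed $\theta_*\in\TT$
otherwise. The maps $c$ and $h$ are Borel, and $h(c(\theta))=\theta$. Put
$X=c(\Theta)$.

On the source side, let $2\pi\omega(u)\in[0,2\pi)$ be the polar angle of
$(u_1,u_2)$, with $\omega(u)=0$ if $u_1=u_2=0$. By rotation invariance,
$W=\omega(U)=\omega(V)$ is uniform, and it is independent of $A$.

\paragraph{Sampling within bands.}
Write $[a]_n=2^{-n}\lfloor2^na\rfloor$. The \emph{bands} of level $n$ are the
$2^n$ subintervals of $[0,1)$ on which $[a]_n$ is constant. For $a\in[0,1)$ and
$t,w\in[0,1]$, set
\[
F_n(a,t)=\Pr\bigl(X\le t\bigm|[D]_n=[a]_n\bigr),\qquad
G_n(a,w)=\min\{t\in[0,1]:F_n(a,t)\ge w\}.
\]
The conditioning event has probability $2^{-n}$. Since $F_n(a,\cdot)$ is
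nondecreasing and right-continuous with $F_n(a,1)=1$, the minimum exists and
\begin{equation}\label{eq:inverse}
G_n(a,w)\le t\iff w\le F_n(a,t).
\end{equation}
Thus $G_n$ is Borel, and $G_n(a,W)$ has distribution function $F_n(a,\cdot)$. As
$A$ and $D$ give each band the same probability,
\begin{equation}\label{eq:stage}
\bigl([A]_n,\,G_n(A,W)\bigr)\eqd\bigl([D]_n,\,X\bigr).
\end{equation}

\paragraph{Halving the bands.}
Let $m\ge n$, and take norms with respect to Lebesgue measure on the unit square.
By \eqref{eq:inverse},
\[
\bigl|\one\{G_m(a,w)\le t\}-\one\{G_n(a,w)\le t\}\bigr|
=\bigl|\one\{w\le F_m(a,t)\}-\one\{w\le F_n(a,t)\}\bigr|.
\]
Integrating over the unit cube, first in $t$ on the left and first in $w$ on the
right, gives $\|G_m-G_n\|_1=\|F_m-F_n\|_1$. Over a band $I$ of level $n$, both
$F_m(\cdot,t)$ and $F_n(\cdot,t)$ integrate to $\Pr(X\le t,\,D\in I)$, and
$F_n(\cdot,t)$ is constant on $I$. So $F_m-F_n$ is orthogonal to $F_n$, and
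\[
\|G_m-G_n\|_1^2\le\|F_m-F_n\|_2^2=\|F_m\|_2^2-\|F_n\|_2^2 .
\]
The sequence $\|F_n\|_2^2$ is therefore nondecreasing, and it is bounded by one.
Hence $(G_n)$ is Cauchy in $L^1$ and converges there to a Borel function $G$ with
values in $[0,1]$.

\paragraph{Passing to the limit.}
The pair $(A,W)$ is uniform on the square, so the two sides of \eqref{eq:stage}
converge in probability to $(A,G(A,W))$ and $(D,X)$. These two pairs thus have
the same law. Define $T(0)=\theta_*$ and
\begin{equation}\label{eq:T}
T(u)=h\bigl(G(1-\|u\|,\,\omega(u))\bigr),\qquad u\ne0 .
\end{equation}
Applying $h$ to the second coordinates gives
$(A,T(U))\eqd(\pi(\Theta),\Theta)$. In particular, $T(U)\sim Q$. The second pair
lies in the Borel set $\{(a,\theta):a=\pi(\theta)\}$, so the first does too,
almost surely. This is \eqref{eq:depth}, and the inclusion $\supseteq$ in (i) is
proved.

\paragraph{The remaining assertions.}
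Let $T\in\Tin$ be arbitrary. Then $\pi(T(U))=A$ is uniform, so $T_\#F_U\in\Cin$
by \eqref{eq:inner}, which completes (i). By \eqref{eq:depth}, the events
$\{\|U\|\le1-\alpha\}$ and $\{T(U)\in C_\alpha\}$ agree almost surely and have
probability $1-\alpha>0$. The law of $T(U)$ is the same given either one, which
is (ii). Finally, $\QM(C_\alpha)=\int_0^1\one\{a\ge\alpha\}\,\d a=1-\alpha$, so
(i) applies to $\QM$ and provides $T^{\mathrm{MIC}}$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
Write $Q=T_\#F_U$, $K^a=K_T^a$ and $M=\QM$. By Fubini's theorem and
\eqref{eq:depth}, $Q=\int_0^1K^a\,\d a$ and $K^a(L_a)=1$ for almost every $a$.

We first check that one density serves for almost all shells. The
Lebesgue--Radon--Nikodym theorem gives a Borel function $f:\TT\to[0,\infty)$ and
a Borel set $N$ with $M(N)=0$ such that $Q(B)=\int_Bf\,\d M+Q(B\cap N)$ for all
Borel $B$. Replacing $B$ by $B\cap\pi^{-1}(J)$, for a Borel set
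$J\subseteq[0,1]$, shows that the two sides of
\begin{equation}\label{eq:shell}
K^a(B)=\int_Bf\,\d\nu_a+K^a(B\cap N)
\end{equation}
have the same integral over $a\in J$. So for each $B$ they agree for almost every
$a$. Outside one null set of depths, they agree on a countable generating
$\pi$-system that contains $\TT$, and hence for all Borel $B$. Also $\nu_a(N)=0$
for almost every $a$, because $M(N)=0$.

Now fix a depth $a$ outside these null sets. If $K^a(N)>0$, then
$H_a(K^a)=-\infty$. Otherwise \eqref{eq:shell} gives
$\d K^a/\d\mu_a=f/\mu_a(L_a)$. Since $H_a(\nu_a)=\log\mu_a(L_a)$, in both cases
\[
H_a(\nu_a)-H_a(K^a)=\int f\log f\,\d\nu_a+\infty\cdot K^a(N),
\]
where $\infty\cdot0=0$. The right side is measurable in $a$, and
$f\log f\ge-1/e$. Its integral over $a$ is therefore
$\int f\log f\,\d M+\infty\cdot Q(N)=\KL(Q\Vert M)$, which is (i).

By (i), the objective in (ii) equals the finite constant
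$\int_0^1H_a(\nu_a)\,\d a$ minus $\KL(Q\Vert M)$. By Jensen's inequality the
divergence is nonnegative and vanishes exactly when $Q=M$.
Theorem~\ref{thm:radial} shows that $Q=M$ is attained in $\Tin$, and (ii)
follows. \qed

\end{document}
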